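# The Cost of Bounding Modal Depth in the Logic of Minimal Belief and Negation as Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosati gave a linear, model-preserving embedding of autoepistemic logic (AEL) into propositional MBNF, the logic of minimal belief and negation as failure. The embedding produces nested modalities, although the flat fragment of MBNF already has the complexity of AEL. We determine the price of restricting the nesting. For formulas of length $n$ and every $1\le d\le\log n$, the best model-preserving embedding of AEL into MBNF formulas of modal depth at most $d$ has worst-case length $2^{\Theta(d\,n^{1/d})}$, with constants independent of $d$. The same bound holds for reducing depth within MBNF, within AEL, and within Halpern and Moses' logic of minimal knowledge. Thus logarithmic depth is necessary and sufficient for polynomial length. These bounds concern embeddings that preserve the models exactly, without auxiliary symbols. With any number of auxiliary symbols, flattening nested minimal belief still has exponential cost, provided that the translation must remain correct when objective facts are added. No complexity-theoretic assumption is used.

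## 1. Introduction

The logic MBNF (Lifschitz, 1994) has a modality $B$ for minimal belief and a modality $not$ for negation as failure. Much of its interest comes from the formalisms that can be embedded into it. Rosati (1999) proved that Moore's (1985) autoepistemic logic is one of them: replacing the autoepistemic modality by $\neg not$ and prefixing the result with $B$ gives a *faithful* embedding, that is, one which preserves the models. He also proved that entailment is $\Pi^p_3$-complete in propositional MBNF and $\Pi^p_2$-complete in its flat fragment, where modalities are not nested.

Together, these results suggest that the embedding could be improved. Entailment in AEL is $\Pi^p_2$-complete (Gottlob, 1992), so complexity gives no reason why AEL should not embed polynomially into flat MBNF. Failing that, one might hope that some fixed depth suffices for AEL, or even for all of MBNF.

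In this paper we show that no fixed depth suffices, and we determine the whole trade-off. For formulas of length $n$ and $1\le d\le \log n$, the optimal worst-case length of a faithful embedding into depth $d$ is

$$2^{\Theta(d\,n^{1/d})}.$$

This holds whether the source is AEL, the logic of minimal knowledge $\mathsf{S5}_G$ (Halpern & Moses, 1985), or MBNF itself. The hard autoepistemic formulas have depth $d$. Hence the one level of nesting added by Rosati's embedding cannot be saved at polynomial cost, at any fixed depth.

A faithful embedding need not produce a formula equivalent to its input in the underlying monotonic logic. It may use minimization and both modalities in any way, and this freedom can matter: Gottlob (1995b) obtained a polynomial faithful embedding of default logic into AEL, although no modular one exists. Our lower bound allows this freedom. It even holds if the translation may have additional models.

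Auxiliary symbols change the picture, since they make it easy to flatten nested negation as failure. We prove that they do not help with nested minimal belief, as long as the translation is *modular*, that is, stays correct when objective facts are added (Imielinski, 1985; Janhunen, 1999). For such translations, this gives an unconditional form of Rosati's conclusion that minimal knowledge is harder than negation as failure.

The closest earlier statement is the remark in (Rosati, 1999, Section 3) that flattening an AEL theory takes exponential size in general. We know of no earlier lower bound for target depths above one. Most succinctness separations between nonmonotonic formalisms depend on complexity-theoretic assumptions (Gogic, Kautz, Papadimitriou, & Selman, 1995; Cadoli, Donini, Liberatore, & Schaerf, 2000; Liberatore, 2007). In monotonic modal logic, Berkholz, Kuske, and Schwarz (2024) study the choice of connectives, and show that in $\mathsf{S5}$ it affects length only polynomially.

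We use several known ideas. Nested modalities are viewed as trees of queries by Gottlob (1995a). Our hard theories are related to iterated multiplexers (Edmonds, Impagliazzo, Rudich, & Sgall, 2001) and to pointer chasing (Nisan & Wigderson, 1993). The upper bound is a balancing argument in the tradition of Spira (1971). The trade-off has the same form as Rossman's (2018) bound for bounded-depth Boolean formulas computing parity. His bound does not apply here, because we place no restriction on Boolean depth.

Section 2 fixes the definitions. Section 3 proves the lower bound, and Section 4 gives the matching constructions. Section 5 derives the trade-off, Section 6 treats auxiliary symbols, and Section 7 concludes.

## 2. MBNF and Faithful Embeddings

Formulas are built from a countably infinite alphabet of propositional symbols, the constants $\mathsf{true}$ and $\mathsf{false}$, the connectives $\neg,\wedge,\vee,\supset$, and the modalities $B$ and $not$. We write $\Box$ for either modality, and $\varphi\leftrightarrow\psi$ abbreviates $(\varphi\supset\psi)\wedge(\psi\supset\varphi)$. Truth values are identified with $1$ and $0$, and we put $\varphi^1=\varphi$ and $\varphi^0=\neg\varphi$. A finite theory is identified with its conjunction. Logarithms are to base 2.

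The *length* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Its *depth* is the largest number of modalities on a branch. A formula is *positive* if it does not contain $not$, and *flat* if every occurrence of a propositional symbol is in the scope of exactly one modality. An occurrence of a subformula is *strict* if it is in the scope of no modality. A *modal atom* is a formula $\Box\varphi$, and $MA(\sigma)$ is the set of modal atoms occurring in $\sigma$. For modal atoms, $\beta\prec\alpha$ means that $\beta$ is a proper subformula of $\alpha$.

A *world* is a propositional interpretation. A *structure* $(I,M_b,M_n)$ consists of a world and two non-empty sets of worlds. Symbols are evaluated in $I$, the connectives are classical, and:

- $(I,M_b,M_n)\models B\varphi$ iff $(J,M_b,M_n)\models\varphi$ for all $J\in M_b$;
- $(I,M_b,M_n)\models not\,\varphi$ iff $(J,M_b,M_n)\not\models\varphi$ for some $J\in M_n$.

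The value of a modal atom does not depend on $I$. Its *value in $M$* is its value when $M_b=M_n=M$. Two formulas are *equivalent* if they hold in the same structures.

**Definition 2.1** *A non-empty set of worlds $M$ is an* (MBNF) model *of $\sigma$ if $(I,M,M)\models\sigma$ for some $I$, and $(J,M',M)\not\models\sigma$ for all $J$ and all $M'\supsetneq M$.*

We omit the initial world from models. This only strengthens the lower bounds, and the constructions in Section 4 preserve equivalence.

Let $\theta$ be positive. Its $\mathsf{S5}_G$ *models* are the MBNF models of $B\theta$. Its AEL *models* are the non-empty sets $M$ such that

$$M=\{J:(J,M,M)\models\theta\}. \tag{1}$$

These are the usual notions; see Schwarz (1992) and Rosati (1999, Propositions 2.5 and 3.4). Let $\tau(\theta)$ be obtained by replacing each $B$ in $\theta$ with $\neg not$ and prefixing the result with $B$. By (Rosati, 1999, Theorem 3.5), the AEL models of $\theta$ are the MBNF models of $\tau(\theta)$.

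**Definition 2.2** *A* faithful embedding *of one of these logics into another maps each formula of the first to a formula of the second with the same models.*

It is convenient to regard a modal atom as a question about $M$.

**Definition 2.3** *The* test *of $\alpha=\Box\varphi$ in $M$ is the set $S_\alpha(M)=\{J:(J,M,M)\not\models\varphi\}$.*

The test of $\alpha$ is determined by the values of the atoms $\beta\prec\alpha$. The value of $\alpha$ is determined by whether its test meets $M$. The following is a reformulation of (Rosati, 1999, Theorem 4.7).

**Proposition 2.4** *Let $M$ be a model of $\sigma$ and let $J\notin M$. Then there is $\alpha\in MA(\sigma)$ with $J\in S_\alpha(M)$ and $S_\alpha(M)\cap M=\emptyset$. Consequently, two models of $\sigma$ that give the same values to all atoms of $MA(\sigma)$ are equal.*

*Proof.* If there is no such $\alpha$, induction on depth shows that each atom of $MA(\sigma)$ has the same value for $(M\cup\{J\},M)$ as for $(M,M)$. This contradicts Definition 2.1. Hence $M$ is the complement of the union of the tests disjoint from it, and these tests are determined by the values of the atoms. $\square$

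## 3. A Lower Bound for Bounded Depth

In this section we construct short theories whose models cannot all be models of a short formula of depth $d$. Fix integers $d,k\ge1$, and let $h=dk$.

### 3.1 The Hard Theories

Let $T$ be the tree of strictly decreasing sequences over $\{0,\dots,h-1\}$ of length at most $d$. Its root is the empty sequence $\varepsilon$. Let $r(\nu)$ be the last entry of $\nu$, with $r(\varepsilon)=h$. A node $\nu$ of length $|\nu|<d$ has the children $\nu i$ for $0\le i<r(\nu)$. We write $T_\nu$ for the subtree rooted at $\nu$. Since $|T|=\sum_{j\le d}\binom hj\le(eh/d)^d$, we have

$$2^d|T|\le(6k)^d. \tag{2}$$

We use the symbols $a_0,\dots,a_{h-1}$, $b$, and $s_1,\dots,s_{|T|}$. Let

$$\lambda=s_1\wedge\bigwedge_{1\le j<|T|}(s_{j+1}\supset s_j).$$

Number the nodes from $1$ to $|T|$. If $\nu$ has number $j$, put $t_\nu=s_j\wedge\neg s_{j+1}$, where $s_{|T|+1}$ stands for $\mathsf{false}$.

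A world is *legal* if it satisfies $\lambda$. A legal world satisfies exactly one $t_\nu$, and we then call it a world *at* $\nu$. Its *address* is the tuple of its values of $a_i$ for the children $\nu i$ of $\nu$. Its *bit* is its value of $b$. Every combination of a node, an address for that node, and a bit is realized by some world.

**Definition 3.1** *By recursion from the leaves, let*

$$\eta_\nu=t_\nu\wedge\bigwedge_{\nu i\in T}(a_i\leftrightarrow\xi_{\nu i}),\qquad \xi_\nu=B(\eta_\nu\supset b).$$

*The hard theories are*

$$\theta=\lambda\wedge(\eta_\varepsilon\supset b)\wedge\bigwedge_{\nu\ne\varepsilon}\bigl(\eta_\nu\supset(b\leftrightarrow\xi_\nu)\bigr),$$

$$\theta^+=\lambda\wedge\bigwedge_{\nu\in T}\bigl(\eta_\nu\supset(b\leftrightarrow\xi_\nu)\bigr).$$

The formula $\theta$ has depth $d$, and $\theta^+$ has depth $d+1$. Each $\xi_{\nu i}$ is written twice in $\xi_\nu$, so $|\xi_\nu|=O(2^{d-|\nu|}|T_\nu|)$. The subtrees rooted at one level are disjoint. Summing over the levels and using (2), we find that both theories have length $O((6k)^d)$, with an absolute constant.

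**Definition 3.2** *Let $x\in\{0,1\}^T$. The* key *of $\nu$ is the tuple $x[\nu]=(x_{\nu i})_{\nu i\in T}$. The set $M_x$ consists of all legal worlds except, for each $\nu$, the worlds at $\nu$ with address $x[\nu]$ and bit $1-x_\nu$.*

Informally, $M_x$ stores the bit $x_\nu$ at the address formed by the bits of the children of $\nu$. At all other addresses both bits are possible.

**Lemma 3.3** *Each $M_x$ is both an AEL model and an $\mathsf{S5}_G$ model of $\theta^+$. If $x_\varepsilon=1$, the same holds for $\theta$.*

*Proof.* We first show, by induction from the leaves, that $\xi_\nu$ has value $x_\nu$ in $M_x$. By the induction hypothesis, the legal worlds satisfying $\eta_\nu$ are those at $\nu$ with address $x[\nu]$. The set $M_x$ contains such worlds, and all those it contains have bit $x_\nu$. This proves the claim. It follows that the worlds satisfying $\theta^+$ are exactly those of $M_x$. Thus (1) holds, and $B\theta^+$ is true in $M_x$.

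Now let $B\theta^+$ be true in some $M'\supseteq M_x$. We show, again by induction, that $\xi_\nu$ has value $x_\nu$ in $M'$. Choose $J\in M_x$ at $\nu$ with address $x[\nu]$. By the induction hypothesis, $J$ satisfies $\eta_\nu$ in $M'$. It therefore satisfies $b\leftrightarrow\xi_\nu$, and its bit is $x_\nu$. This proves the claim. Since every world of $M'$ satisfies $\theta^+$, we get $M'\subseteq M_x$. Hence $M_x$ is a model of $B\theta^+$.

For $\theta$, apply both inductions to the nodes $\nu\neq\varepsilon$. The conjunct $\eta_\varepsilon\supset b$ then excludes exactly the required worlds at the root. $\square$

**Example 3.4** Let $d=1$, so that $T$ is a root with $k$ leaves, and let $x_\varepsilon=1$. At the root, $M_x$ omits worlds of just one address. If $M_x$ is a model of a flat formula, Proposition 2.4 gives a test which contains worlds at the root, all with that address. The tests of a flat formula do not depend on $M_x$. Hence a flat formula needs $2^k$ modal atoms to have all these models. $\square$

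For larger $d$, a test may depend on the outcomes of the tests nested in it. To locate the key of $\nu$, it may guess the bits of the children above $\nu i$ and read the bit of $\nu i$. Guessing succeeds with probability $2^{-(r(\nu)-1-i)}$, while reading requires the key of $\nu i$, which has $i$ bits if $|\nu i|<d$. The tree is chosen so that all these strategies have roughly the same cost. We now make this precise for arbitrary formulas.

### 3.2 Locating a Key

**Definition 3.5** *A modal atom $\alpha$* hits *$\nu$ in $(x,M)$ if $S_\alpha(M)$ contains a world at $\nu$, and all its worlds at $\nu$ have address $x[\nu]$.*

Atoms that do not hit a node are insensitive to what is stored there.

**Lemma 3.6** *Let $x\in\{0,1\}^T$ and $Y\subseteq T$. Let $M,M'$ be non-empty sets of legal worlds which agree at all nodes outside $Y$ and which both contain, for each $\mu\in Y$, all worlds at $\mu$ with address different from $x[\mu]$. Let $U$ be a set of modal atoms, closed downwards under $\prec$, none of which hits a node of $Y$ in $(x,M)$. Then each atom of $U$ has the same test and the same value in $M$ and in $M'$.*

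*Proof.* We use induction on depth. Let $\alpha\in U$. By the induction hypothesis, $\alpha$ has the same test $S$ in both sets. If $S$ contains no world at a node of $Y$, then $S\cap M=S\cap M'$. Otherwise $S$ contains a world at some $\mu\in Y$. Since $\alpha$ does not hit $\mu$, it contains such a world with address different from $x[\mu]$, and so it meets both $M$ and $M'$. In either case the values of $\alpha$ agree. $\square$

Let $M_x^\nu$ be obtained from $M_x$ by adding all worlds at $\nu$ and at the ancestors of $\nu$. This erases the bits stored on the path from the root to $\nu$.

**Lemma 3.7** *Let $\mu\in T$. Put $M=M_x^\nu$ if $\mu$ is a child of $\nu$, and $M=M_x$ if $\mu=\varepsilon$. If $\alpha$ hits $\mu$ in $(x,M)$, then some $\beta\preceq\alpha$ hits $\mu$ in $(x,M_x^\mu)$.*

*Proof.* Choose a $\prec$-minimal $\beta\preceq\alpha$ that hits $\mu$ in $(x,M)$. Apply Lemma 3.6 to $M$ and $M_x^\mu$, with $Y=\{\mu\}$ and $U=\{\gamma:\gamma\prec\beta\}$. The atoms of $U$ have the same values in both sets. Therefore $\beta$ has the same test in both. $\square$

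A *chain* is a non-empty sequence of modal atoms $\alpha_1\succ\dots\succ\alpha_j$. Let $c(\alpha)$ be the number of chains beginning with $\alpha$, so that

$$c(\alpha)=1+\sum_{\beta\prec\alpha}c(\beta).$$

Choose $x$ uniformly at random, and let $p(\nu,\alpha)$ be the probability that $\alpha$ hits $\nu$ in $(x,M_x^\nu)$. The next lemma is the main step.

**Lemma 3.8** *If $\alpha$ has depth $\ell$ and $|\nu|+\ell\le d$, then*

$$2^{r(\nu)}\,p(\nu,\alpha)\le 2^{\ell-1}\,|T_\nu|\,c(\alpha).$$

*Proof.* Write $r=r(\nu)$ and $U=\{\beta:\beta\prec\alpha\}$. Since $\ell\geq1$, we have $|\nu|<d$, so $\nu$ has exactly $r$ children. Let $i(x)$ be the largest $i$ such that an atom of $U$ hits $\nu i$ in $(x,M_x^\nu)$. Put $i(x)=-1$ if there is none. By Lemma 3.7,

$$\Pr[i(x)=i]\le\sum_{\beta\in U}p(\nu i,\beta)\qquad(0\le i<r). \tag{3}$$

Suppose that $i(x)=i$, where $-1\le i<r$. Let $Y=\{\nu j:i<j<r\}$, and let $x'$ agree with $x$ outside $Y$. Every node other than $\nu$ has the same key under $x$ and $x'$. Both $M_x^\nu$ and $M_{x'}^\nu$ contain all worlds at $\nu$. Hence these two sets agree at all nodes outside $Y$, and at each $\mu\in Y$ both contain all worlds with address different from $x[\mu]$.

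By the choice of $i$, no atom of $U$ hits a node of $Y$ in $(x,M_x^\nu)$. Lemma 3.6 shows that the atoms of $U$ have the same tests and values in the two sets. Thus $\alpha$ has the same test in both. Moreover $i(x')=i$, because the keys of the children of $\nu$ are unchanged.

The event $i(x)=i$ is therefore a disjoint union of classes of $2^{r-1-i}$ assignments, each class obtained by varying the bits in $Y$. Within a class the test of $\alpha$ is fixed, while the keys $x[\nu]$ are pairwise different. A fixed test can hit $\nu$ for at most one key. Consequently

$$p(\nu,\alpha)\le\sum_{i=-1}^{r-1}2^{-(r-1-i)}\Pr[i(x)=i].$$

Multiplying by $2^r$ and using (3), we obtain

$$2^r p(\nu,\alpha)\le 1+2\sum_{i=0}^{r-1}\sum_{\beta\in U}2^{i}\,p(\nu i,\beta). \tag{4}$$

We finish by induction on $\ell$. If $\ell=1$, then $U$ is empty and (4) gives the result. Otherwise $r(\nu i)=i$, and each $\beta\in U$ has depth at most $\ell-1$, so the induction hypothesis applies to every term. The right-hand side of (4) is then at most

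$$1+2^{\ell-1}(|T_\nu|-1)(c(\alpha)-1)\le2^{\ell-1}|T_\nu|\,c(\alpha).\qquad\square$$

Say that a formula $\rho$ *exposes* $x$ if some atom of $MA(\rho)$ hits the root in $(x,M_x^\varepsilon)$. This property does not depend on $x_\varepsilon$.

**Lemma 3.9** *Let $\rho$ have depth at most $d$ and expose a fraction $\delta$ of all assignments. Then*

$$|\rho|\ge\delta\Bigl(\frac{2^k}{12k}\Bigr)^d\qquad\text{and}\qquad |MA(\rho)|\ge\delta^{1/d}\,\frac{2^k}{6k}.$$

*Proof.* Let $Z=\sum_{\alpha\in MA(\rho)}c(\alpha)$ be the number of chains in $MA(\rho)$. Lemma 3.8, the union bound and (2) give $\delta\le 2^{-dk}(6k)^dZ$.

Each chain can be realized by nested occurrences in $\rho$. It is then determined by its innermost occurrence and a subset of the at most $d-1$ modalities above that occurrence. Hence $Z\le2^{d-1}|\rho|$. Also, repeating the last member of a chain turns it injectively into a $d$-tuple of atoms, so $Z\le|MA(\rho)|^d$. Both bounds follow. $\square$

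We can now prove the lower bound.

**Theorem 3.10** *Let $\rho$ have depth at most $d$. Suppose that one of the following holds:*

1. *every $M_x$ with $x_\varepsilon=1$ is an MBNF model of $\rho$;*
2. *$\rho$ is positive and every $M_x$ is an AEL model of $\rho$;*
3. *$\rho$ is positive and every $M_x$ is an $\mathsf{S5}_G$ model of $\rho$.*

*Then $|\rho|\ge\bigl(2^k/(12k)\bigr)^d$ and $|MA(\rho)|\ge2^k/(6k)$.*

*Proof.* By Lemma 3.9, it suffices to show that $\rho$ exposes every $x$.

In case 1 we may assume $x_\varepsilon=1$. Take a world $J\notin M_x$ at the root. Proposition 2.4 gives an atom whose test contains $J$ and is disjoint from $M_x$. Since $M_x$ contains all worlds at the root with address different from $x[\varepsilon]$, this atom hits the root in $(x,M_x)$. By Lemma 3.7, $\rho$ exposes $x$.

In cases 2 and 3, suppose that $x$ is not exposed, and let $x'$ differ from $x$ only at the root. Apply Lemma 3.6 with $Y=\{\varepsilon\}$, $U=MA(\rho)$ and $M=M_x^\varepsilon$, taking first $M'=M_x$ and then $M'=M_{x'}$. It follows that the atoms of $\rho$ have the same values in $M_x$ and $M_{x'}$. In case 2, equation (1) gives $M_x=M_{x'}$. In case 3, the atom $B\rho$ is true in both sets, so Proposition 2.4, applied to $B\rho$, gives the same equality. But $M_x\neq M_{x'}$, a contradiction. $\square$

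## 4. Reducing Modal Depth

We now give constructions that match Theorem 3.10. They rest on case distinction. Let $W$ be a set of pairwise disjoint subformula occurrences in $\chi$, each of which is strict or is a modal atom. For $e\in\{0,1\}^W$, let $\chi_e$ result from replacing each $w\in W$ with the constant $e_w$. Then

$$\chi\quad\text{is equivalent to}\quad\bigvee_{e}\Bigl(\chi_e\wedge\bigwedge_{w\in W}w^{e_w}\Bigr). \tag{5}$$

Indeed, strict occurrences are evaluated only at the initial world, and a modal atom has the same value at all worlds.

We first recall how to remove all nesting. For a partition $(P,N)$ of $MA(\Phi)$, let $\psi(P,N)$ be $\psi$ with the strict occurrences of atoms of $P$ replaced by $\mathsf{true}$, and those of atoms of $N$ by $\mathsf{false}$ (Rosati, 1999, Definition 4.2). Put

$$\Phi^\flat=\bigvee_{(P,N)}\Bigl(\Phi(P,N)\wedge\bigwedge_{\Box\psi\in P}\Box(\psi(P,N))\wedge\bigwedge_{\Box\psi\in N}\neg\Box(\psi(P,N))\Bigr).$$

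**Lemma 4.1** *The formula $\Phi^\flat$ has depth at most one. It is equivalent to $\Phi$, and the two remain equivalent under any substitution of formulas for symbols.*

*Proof.* The depth bound is immediate. Fix a substitution and a structure. By induction on the depth of the atoms in $\Phi$, exactly one partition satisfies the last two conjunctions after substitution. It is the partition that records the values of the substituted atoms. For this partition, $\Phi(P,N)$ and $\Phi$ have the same value after substitution. $\square$

The general construction writes a formula as a small skeleton applied to much shorter formulas, and flattens only the skeleton. The *weight* of a formula is the number of internal nodes of its syntax tree.

**Theorem 4.2** *There is a constant $C_0$ such that, for all integers $K\ge2$ and $d\ge0$, every formula $\sigma$ of weight less than $K^d$ is equivalent to a formula of depth at most $d$ and length at most $2^{C_0Kd}$. If $\sigma$ is positive, so is the new formula.*

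*Proof.* We use induction on $d$. For $d=0$, $\sigma$ is a symbol or a constant. Let $d\ge1$.

*Marking.* Visit the internal nodes of $\sigma$ from the bottom up. Mark a node if its subtree has at least $K^{d-1}$ internal nodes outside the subtrees of previously marked nodes. The sets of nodes counted for different marks are disjoint, so fewer than $K$ nodes are marked. Next, for each of these nodes, mark its nearest modal proper ancestor, if there is one. There are now fewer than $2K$ marks.

Let $\chi$ be either $\sigma$ or an immediate subformula of a marked node. Let $W(\chi)$ be the set of outermost marked nodes in $\chi$; thus $W(\chi)=\{\chi\}$ if $\chi$ is marked. Suppose that $w\in W(\chi)$ is not modal. Then $w$ was marked in the first phase, so its nearest modal ancestor, if any, is marked and lies outside $\chi$. Hence $w$ is strict in $\chi$. Therefore (5) applies to $W(\chi)$. Each $\chi_e$ has weight less than $K^{d-1}$: this is trivial if $\chi$ is marked or is a leaf, and follows from the marking rule otherwise.

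*The skeleton.* Introduce a placeholder symbol $q_{\chi,e}$ for each $\chi_e$, and define

$$F(\chi)=\bigvee_e\Bigl(q_{\chi,e}\wedge\bigwedge_{w\in W(\chi)}H(w)^{e_w}\Bigr).$$

Here $H(w)$ is obtained by applying the main connective or modality of $w$ to the formulas $F(\chi')$, where $\chi'$ ranges over the immediate subformulas of $w$. By (5) and induction, replacing every $q_{\chi,e}$ with $\chi_e$ turns $\Phi=F(\sigma)$ into a formula equivalent to $\sigma$.

We claim that $|F(\chi)|\le16^j$ when $\chi$ contains $j$ marks. For $j=0$, $F(\chi)$ is a single placeholder. Otherwise, let $w\in W(\chi)$ contain $j_w\ge1$ marks. Induction gives $|H(w)|\le3\cdot16^{j_w-1}$, and hence

$$|F(\chi)|\le2^{|W(\chi)|}\Bigl(2+\sum_w(|H(w)|+2)\Bigr)\le2^{|W(\chi)|}\prod_w\bigl(7\cdot16^{j_w-1}\bigr)\le16^j.$$

Thus $|\Phi|\le16^{2K}$. The modal atoms of $\Phi$ are the formulas $H(w)$ for marked modal nodes $w$, so there are fewer than $2K$ of them. It follows that $|\Phi^\flat|\le2^{C_0K}$ for an absolute constant $C_0$.

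*Substitution.* By the induction hypothesis, each $\chi_e$ has an equivalent of depth at most $d-1$ and length at most $2^{C_0K(d-1)}$. Substitute these formulas for the placeholders in $\Phi^\flat$. By Lemma 4.1, the result is equivalent to $\sigma$. It has depth at most $d$ and length at most $2^{C_0Kd}$. No step introduces $not$ into a positive formula. $\square$

Rosati's algorithms range over the partitions of $MA(\sigma)$, so the number of distinct modal atoms is also of interest. For this measure the factor $d$ in the exponent disappears.

**Theorem 4.3** *Let $n\ge2$ and $d\ge1$. Every formula of length at most $n$ is equivalent to a formula of depth at most $d$ with at most $n\,2^{\lceil n^{1/d}\rceil}$ modal atoms. Positivity is preserved.*

*Proof.* Let $K=\lceil n^{1/d}\rceil$. Give a modal occurrence *level* $\ell$ if it contains at least $K^{\ell-1}$ and fewer than $K^\ell$ modal occurrences, counting itself. All levels lie between $1$ and $d$.

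We define a replacement $\alpha^*$ for each modal occurrence $\alpha=\Box\varphi$, from the inside out. Let $\alpha$ have level $\ell$, and let $W$ be the set of strict modal occurrences in $\varphi$ that also have level $\ell$. They are disjoint, so $|W|<K$. For $e\in\{0,1\}^W$, let $\varphi'_e$ result from $\varphi$ by replacing each $w\in W$ with $e_w$, and every other strict modal occurrence $\gamma$ with $\gamma^*$. Put

$$\alpha^*=\bigvee_e\Bigl(\Box\varphi'_e\wedge\bigwedge_{w\in W}(w^*)^{e_w}\Bigr).$$

By (5) and induction, $\alpha^*$ is equivalent to $\alpha$. The occurrences $\gamma$ have level less than $\ell$, so induction also shows that $\alpha^*$ has depth at most $\ell$. Each occurrence $\alpha$ contributes at most $2^K$ new modal atoms. Replacing every strict modal occurrence $\alpha$ of the given formula with $\alpha^*$ proves the theorem. $\square$

## 5. Succinctness Results

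We now combine the two preceding sections. Fix a source logic and a target logic in one of the following ways:

- the source is AEL, $\mathsf{S5}_G$ or MBNF, and the target is MBNF;
- source and target are both AEL, or both $\mathsf{S5}_G$.

For a source formula, consider the least length of a target formula of depth at most $d$ with the same models. Let $L(n,d)$ be the maximum of this quantity over source formulas of length at most $n$. Define $A(n,d)$ in the same way, using the number of modal atoms of the target formula in place of its length.

**Theorem 5.1** *There are absolute constants $c,C>0$ such that, for each of these choices, all sufficiently large $n$, and all $1\le d\le\log n$,*

$$2^{c\,d\,n^{1/d}}\le L(n,d)\le2^{C\,d\,n^{1/d}}.$$

*Moreover, $A(n,d)\le n\,2^{Cn^{1/d}}$, and $A(n,d)\ge2^{cn^{1/d}}$ whenever $n^{1/d}\ge C$.*

*Proof. Upper bounds.* If source and target differ, first apply $\tau$ or prefix $B$, as appropriate. The length is then at most $2n+1$. Apply Theorem 4.2 with $K=\lceil(2n+1)^{1/d}\rceil$, or Theorem 4.3. Equivalent formulas have the same models in each of the three logics.

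*Lower bounds.* Choose $c_0\geq1$ so that $B\theta$ and $\theta^+$ have length at most $c_0(6k)^d$ for all $d$ and $k$. Put $k=\lfloor n^{1/d}/(6c_0)\rfloor$.

Suppose first that $k\ge16$. The hard theories then have length at most $n$. If the target is MBNF, take the source formula $\theta$, or $B\theta$ when the source is also MBNF. For the other targets take $\theta^+$. By Lemma 3.3, Theorem 3.10 applies. Since $2^k/(12k)\ge2^{k/2}$, we get

$$L(n,d)\ge2^{dk/2},\qquad A(n,d)\ge2^{k/2},$$

and $k\ge n^{1/d}/(12c_0)$.

If $k<16$, then $n^{1/d}<96c_0$. Taking $C\ge96c_0$, we need only prove the bound on $L$, and here $d\,n^{1/d}=O(\log n)$. Consider a conjunction of $\lfloor n/2\rfloor$ distinct symbols, prefixed with $B$ if the source is MBNF. The set of worlds satisfying the conjunction is a model. By Proposition 2.4 and (1), the models of a formula are closed under changing a symbol that does not occur in it. A formula with the same models must therefore contain all these symbols. Hence $L(n,d)\ge\lfloor n/2\rfloor$, which suffices when $c$ is small enough. $\square$

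**Corollary 5.2** *Let $d(n)\ge1$ be a non-decreasing integer function. There is a faithful embedding of AEL into MBNF that maps formulas of length $n$ to formulas of polynomial length and depth at most $d(n)$ if and only if $d(n)=\Omega(\log n)$.*

*Proof.* Write $\min(d(n),\lfloor\log n\rfloor)=(\log n)/z(n)$. At this depth the exponent in Theorem 5.1 is $\Theta\bigl((2^{z(n)}/z(n))\log n\bigr)$. This is $O(\log n)$ exactly when $z(n)$ is bounded. $\square$

In the same way, polynomially many distinct modal atoms suffice exactly when $n^{1/d(n)}=O(\log n)$. This happens already at depth about $\log n/\log\log n$.

**Corollary 5.3** *For each fixed $d\ge1$, there are AEL formulas of depth $d$ and length at most $n$ such that every MBNF formula of depth at most $d$ with the same models has $2^{\Omega(n^{1/d})}$ modal atoms. The same bound holds for some positive MBNF formulas of depth $d+1$ and length at most $n$.*

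*Proof.* Take $\theta$ and $B\theta$ from the proof of Theorem 5.1. $\square$

The embedding $\tau$ maps depth $d$ to depth $d+1$. Among polynomial faithful embeddings it is therefore optimal in depth, on every fragment of AEL of fixed depth $d\geq 1$.

## 6. Embeddings with Auxiliary Symbols

A weaker notion of faithfulness allows new symbols and compares models only on the original ones. Under this notion, nesting can be removed from AEL by naming modal subformulas, as in Janhunen's (1999) translation into default logic. Introduce a symbol $q_\alpha$ for each modal atom of a positive formula $\sigma$, and let $\varphi^\circ$ be $\varphi$ with its strict modal atoms replaced by their names. The formula

$$B\sigma^\circ\wedge\bigwedge_{\alpha=B\varphi\in MA(\sigma)}\bigl((\neg not\,\varphi^\circ\wedge Bq_\alpha)\vee(not\,\varphi^\circ\wedge B\neg q_\alpha)\bigr)$$

is flat and has linear length. Its models are the non-empty sets defined by $\sigma^\circ$ together with fixed values of the names, where $q_{B\varphi}$ is true exactly when $\varphi^\circ$ holds throughout the set. By (1), forgetting the names gives the AEL models of $\sigma$. The translation is modular: adding a propositional fact $\psi$ to $\sigma$ corresponds to adding $B\psi$.

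Each name has a fixed value in each model. A symbol of this kind can lower the length bound of Theorem 3.10 by at most a factor of two.

**Proposition 6.1** *In the setting of Section 3, let $\rho$ have depth at most $d$, and fix $t$ symbols not occurring in $\theta$. Suppose that for each $x$ with $x_\varepsilon=1$ there is an assignment $y$ to these symbols such that $M_{x,y}=\{J\in M_x:J\text{ agrees with }y\}$ is a model of $\rho$. Then $|\rho|\ge2^{-t}\bigl(2^k/(12k)\bigr)^d$.*

*Proof.* Some $y$ serves a fraction at least $2^{-t}$ of these $x$. Let $\rho_y$ be $\rho$ with the constants $y$ substituted for the new symbols. By induction on depth, an atom of $\rho$ has the same value in $M_{x,y}$ as its substitution instance has in $M_x$, and their tests coincide on the worlds that agree with $y$.

Let $x$ be served by $y$. Apply Proposition 2.4 to a world at the root that agrees with $y$ and lies outside $M_x$. We obtain an atom of $\rho_y$ whose test in $M_x$ contains this world and is disjoint from $M_x$. By Lemma 3.7, $\rho_y$ exposes $x$. Exposure does not depend on $x_\varepsilon$, so Lemma 3.9 applies to $\rho_y$ with $\delta\ge2^{-t}$. Finally, $|\rho_y|=|\rho|$. $\square$

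We now show that nested minimal belief has no short modular translation into the flat fragment, however new symbols are used. Call a formula *$B$-unnested* if no occurrence of $B$ is in the scope of a modality. This class contains all formulas of depth at most one, and all formulas $\tau(\sigma)$. For $k\ge1$, let

$$G=g\wedge p_1\wedge\dots\wedge p_k,\qquad \sigma_k=BG\vee B\Bigl(G\supset\bigvee_{j=1}^k\neg(a_j\leftrightarrow Bp_j)\Bigr).$$

The formula $\sigma_k$ is positive, and has depth two and length $O(k)$. For $u\in\{0,1\}^k$, let $\psi_u=\neg(G\wedge\bigwedge_j a_j^{u_j})$, which is equivalent to a single clause. A formula *entails* $\neg BG$ if $BG$ is false in all its models.

**Lemma 6.2** *The formula $\sigma_k$ does not entail $\neg BG$, whereas $\sigma_k\wedge B\psi_u$ entails $\neg BG$ for every $u$.*

*Proof.* Let $M$ be the set of all worlds satisfying $G$. It satisfies $\sigma_k$. In any $M'\supsetneq M$ the first disjunct fails. The second also fails, because $M$ contains a world in which each $a_j$ has the value that $Bp_j$ has in $M'$. Hence $M$ is a model of $\sigma_k$.

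Now suppose that $M$ is a model of $\sigma_k\wedge B\psi_u$ in which $BG$ holds. Add to $M$ a world in which $g$ is false and each $p_j$ has value $u_j$. In the enlarged set, $B\psi_u$ holds and each $Bp_j$ has value $u_j$. So the second disjunct of $\sigma_k$ holds as well, contrary to Definition 2.1. $\square$

The next proof selects witness worlds as in the small model property of $\mathsf{S5}$ (Ladner, 1977). It then adds a fact that leaves all witnesses in place, in the manner of oracle separations (Baker & Selman, 1979).

**Theorem 6.3** *Let $\rho$ be a $B$-unnested formula, possibly containing new symbols. Suppose that $\rho$ does not entail $\neg BG$, whereas $\rho\wedge B\psi_u$ entails $\neg BG$ for every $u\in\{0,1\}^k$. Then $|MA(\rho)|\ge2^k-1$.*

*Proof.* Let $M$ be a model of $\rho$ in which $BG$ holds. For each atom of $\rho$ whose test meets $M$, choose a world in the intersection. Let $V$ consist of these worlds and one arbitrary world of $M$. Suppose that $|MA(\rho)|<2^k-1$. Then $|V|<2^k$, so some $\psi_u$ holds throughout $V$. Put $M_u=\{J\in M:J\models\psi_u\}$.

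Since $V\subseteq M_u\subseteq M$, induction on depth shows that the atoms of $\rho$ have the same tests and values in $M_u$ and in $M$. Hence $(I,M_u,M_u)\models\rho\wedge B\psi_u$ for some $I$. As $BG$ holds in $M_u$, this set is not a model of $\rho\wedge B\psi_u$. Therefore there are $J$ and $M'\supsetneq M_u$ with

$$(J,M',M_u)\models\rho\wedge B\psi_u.$$

All worlds of $M'$ satisfy $\psi_u$. Thus $M'\not\subseteq M$, and $M'\cup M\supsetneq M$.

We claim that the pairs $(M',M_u)$ and $(M'\cup M,M)$ give the same values to the atoms of $\rho$. An atom $not\,\varphi$ contains no $B$, so its value depends only on the second component, and it has the same value in $M_u$ and $M$. For an atom $B\varphi$, the formula $\varphi$ contains no $B$. The set $S$ of worlds falsifying $\varphi$ is therefore the same whether the second component is $M_u$ or $M$. If $S$ is disjoint from $M'$, it is disjoint from $M_u$, and hence from $M$ by the choice of $V$. So $S$ is disjoint from $M'$ exactly when it is disjoint from $M'\cup M$. This proves the claim.

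It follows that $(J,M'\cup M,M)\models\rho$, although $M$ is a model of $\rho$. This is a contradiction. $\square$

By Lemma 6.2, the theorem applies to every $B$-unnested translation of $\sigma_k$ that preserves consequences when a clause is added. Lemma 4.1 gives such a translation of length $2^{O(k)}$, so the bound is tight up to the constant in the exponent.

## 7. Conclusions

We have determined the cost of limiting the nesting of modalities in propositional MBNF:

- faithful embeddings into depth $d$ have optimal length $2^{\Theta(d\,n^{1/d})}$, uniformly for $1\le d\le\log n$, and the same holds within AEL and within $\mathsf{S5}_G$;
- at each fixed depth, no polynomial faithful embedding avoids the extra level introduced by Rosati's embedding, and for all of AEL logarithmic depth is necessary and sufficient;
- for modular translations with auxiliary symbols, flattening AEL has linear cost, while flattening positive MBNF formulas of depth two has exponential cost.

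Theorem 6.3 uses modularity in an essential way. We have not proved an unconditional lower bound for non-modular translations with unrestricted auxiliary symbols.
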